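\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\textbf{The geodesic spreading constant of the inexact Newton method: sharp growth estimates and rigidity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local convergence theorem for the inexact Newton method on a Riemannian manifold admits tolerances below $1/K_p$, where $K_p$ is a Lipschitz constant for the exponential maps around the singularity $p$. We ask what a bound $K_p\le K$ forces on the manifold. Without any curvature assumption, we prove that along a geodesic of index $k$ through $p$, geodesic spheres grow at most like $t^{(K-1)/(2K)}$ in $k$ directions. The exponent is attained for $K=1$ and for every $K\ge3$. In particular, a positively curved manifold with a pole $p$ and finite $K_p$ is thinner than a paraboloid. Thus nonnegative curvature does not imply $K_p=1$, contrary to a remark in the literature, and does not even imply that $K_p$ is finite. We also show that $K_p$ is infinite on every nonflat Hadamard manifold and on every nonflat complete plane without conjugate points.

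\medskip\noindent
{\bf Keywords:} Inexact Newton method, exponential map, Jacobi field, pole, volume growth.
\end{abstract}

\section{Introduction}

An inexact Newton method solves each Newton equation only up to a prescribed relative residual. On a Riemannian manifold, the error made in the tangent space is then carried to the manifold by the exponential map, which may amplify it. Dedieu, Priouret and Malajovich \cite{DPM} introduced a constant $K_p\ge1$ to measure this amplification, and it also enters the analysis under a majorant condition in \cite{FS}. In the theorem of Bittencourt and Ferreira \cite{BF} it limits the accuracy itself. If $p$ is a singularity of the vector field $X$, the residual tolerance $\theta$ must satisfy
\begin{equation}\label{eq:tol}
\operatorname{cond}(\nabla X(p))\,\theta\le\vartheta<1/K_p .
\end{equation}
When $K_p=\infty$, no tolerance is admitted, not even zero. This can happen only if $p$ is a \emph{pole}, that is, if the injectivity radius at $p$ is infinite.

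It is therefore natural to ask which manifolds leave room for a given tolerance in \eqref{eq:tol}. The estimates known to us go from curvature to the exponential map. They rest on Rauch's theorem and hold up to the first conjugate point; see \cite{Groisser,LC}. It is stated in \cite[Remark~1.1]{DPM} and in \cite[Remark~1]{BF} that $K_p=1$ under nonnegative sectional curvature. Convergence criteria that do not involve curvature have also been found \cite{LW}. As far as we know, the converse problem of deducing geometry from a bound on $K_p$ has not been considered.

The definition of $K_p$ includes geodesics that start away from $p$, cross $p$ and continue past their conjugate points. We show that these geodesics impose a power law on the spheres centered at $p$, with exponent $\frac12(1-1/K_p)$. We then compute $K_p$ exactly on a family of positively curved metrics that attain this exponent. The family ends at the paraboloid, where $K_p=\infty$. The remark quoted above also fails on long ellipsoids. The convergence results deduced from that remark nevertheless survive, as we explain in Section~\ref{sec:final}.

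The matrix calculus of Jacobi fields that we use is classical; see Green \cite{Green}, Eberlein \cite{Eberlein} and, for poles, Eschenburg and O'Sullivan \cite{EOS}. The new ingredients are two differential inequalities, Lemmas~\ref{le:growth} and~\ref{le:riccati}, which couple the two halves of a geodesic. Square-root growth is also the borderline in Tanaka's study of poles on surfaces of revolution \cite{Tanaka}. Our complementary result on planes without conjugate points uses the integral method of Hopf \cite{Hopf}. The closest results there are those of Bangert and Emmerich \cite{BE}, who obtain flatness from Euclidean area growth, and of Chen and Ge \cite{CG}, who obtain it from the parallel postulate.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:main} states the main results. The two inequalities are derived in Section~\ref{sec:pre}, and the growth estimates in Section~\ref{sec:proof}. Section~\ref{sec:special} treats rotationally symmetric manifolds, which give sharpness, and manifolds without conjugate points. Section~\ref{sec:final} closes with remarks and open questions.

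\section{Notation and auxiliary results}\label{sec:not}

Throughout, $\M$ is a complete connected smooth Riemannian manifold of dimension $n\ge2$. We write $B_r(p)$ for open balls and $r_p$ for the injectivity radius at $p$. Standard facts are taken from \cite{CE}.

\begin{definition}[{\cite[Definition~1 and Remark~1]{BF}}]
For $0<\delta\le r_p$, let
\[
K_p(\delta):=\sup\left\{\frac{d(\exp_qu,\exp_qv)}{\|u-v\|}:\ q\in B_\delta(p),\ u,v\in T_q\M,\ \|v\|\le\delta,\ 0<\|u-v\|\le\delta\right\},
\]
and let $K_p:=K_p(r_p)$.
\end{definition}

Given a unit vector $v\in T_p\M$, put $\zeta_v(t)=\exp_p(tv)$ for $t\in\R$. A parallel orthonormal frame identifies the normal spaces of $\zeta_v$ with $\R^{n-1}$, and the operator $R(\cdot,\zeta_v')\zeta_v'$ with a symmetric matrix $R(t)$. Let $J(s,t)$ be the matrix solution of
\begin{equation}\label{eq:jac}
\partial_t^2J+R(t)J=0,\qquad J(s,s)=0,\quad \partial_tJ(s,s)=I .
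\end{equation}
Put $A(t)=J(0,t)$, and denote its singular values by
\[
\sigma_1(v,t)\le\dots\le\sigma_{n-1}(v,t).
\]
These are the stretching factors of the map $v\mapsto\exp_p(tv)$ on the unit sphere. The matrix $A(t)$ is invertible for $0<|t|<r_p$.

For piecewise smooth $V:[-\tau,\tau]\to\R^{n-1}$ vanishing at $\pm\tau$, the index form is
\[
\mathcal I_\tau(V)=\int_{-\tau}^{\tau}\left(\|V'\|^2-\langle RV,V\rangle\right)ds .
\]
The \emph{index of $\zeta_v$ on $[-\tau,\tau]$} is the largest dimension of a subspace on which $\mathcal I_\tau$ is negative definite. It is nondecreasing in $\tau$, and its supremum is the \emph{index of $\zeta_v$}. The index is positive exactly when $\zeta_v$ contains a pair of conjugate points.

\begin{lemma}\label{le:K}
If $0<\delta\le r_p$ and $K_p(\delta)\le K$, then
\begin{equation}\label{eq:K}
\|J(s,t)\|\le K|t-s|\qquad\text{for } |s|<\delta,\quad |t-s|\le\delta .
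\end{equation}
If $p$ is a pole, then $K_p$ is the supremum of $\|(d\exp_q)_w\|$ over all $q\in\M$ and $w\in T_q\M$. Equivalently, it is the supremum of $\|J(s,t)\|/|t-s|$ over all unit speed geodesics of $\M$ and all $s<t$.
\end{lemma}
\begin{proof}
Letting $u\to v$ in the definition gives $\|(d\exp_q)_w\|\le K_p(\delta)$ for $q\in B_\delta(p)$ and $\|w\|\le\delta$. For $q=\zeta_v(s)$ and $w=(t-s)\zeta_v'(s)$, this differential is $J(s,t)/(t-s)$ on the normal space and an isometry in the tangential direction. This proves \eqref{eq:K}. When $r_p=\infty$, the reverse bound for $K_p$ follows by integrating $d\exp_q$ along segments of $T_q\M$.
\end{proof}

The definition in \cite{DPM} requires $\|u\|,\|v\|\le r_p$ instead. The lemma, and hence all that follows, holds for that variant too.

\section{Growth of geodesic spheres under a bound on $K_p$}\label{sec:main}

For $1\le K<\infty$ we write
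\[
\alpha:=\frac{K-1}{2K}\in\left[0,\tfrac12\right).
\]
The first theorem concerns a single geodesic. It assumes nothing about curvature and applies to compact manifolds as well.

\begin{theorem}\label{th:main}
Let $p\in\M$, $0<\delta\le r_p$ and $K_p(\delta)\le K<\infty$. If $\zeta_v$ has index at least $k$ on $[-\tau,\tau]$, where $1\le k\le n-1$, then
\begin{equation}\label{eq:main}
\sigma_k(v,t)\le3K^2\,\tau^{1-\alpha}\,t^{\alpha}\qquad\text{for all }0<t\le\delta/4 .
\end{equation}
\end{theorem}

At a pole this has global consequences. Diameters of spheres are measured in their induced length metric.

\begin{theorem}\label{th:pole}
Let $p$ be a pole of $\M$ with $K_p\le K<\infty$. The following hold as $r\to\infty$.
\begin{itemize}
\item[{\bf i)}] If every geodesic through $p$ has index at least $k\ge1$, then $\vol B_r(p)=O(r^{\,n-k(1-\alpha)})$.
\item[{\bf ii)}] If the sectional curvature is nonnegative on $\M$ and positive at $p$, then
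\[
\diam\partial B_r(p)=O(r^{\alpha}),\qquad \vol B_r(p)=O(r^{\,1+(n-1)\alpha}).
\]
\item[{\bf iii)}] If $K>1$, $\Ric\ge0$ on $\M$, and $\Ric$ has rank at least two at $p$, then
\[
\vol B_r(p)=O(r^{\,n-1+\alpha}).
\]
The curvature hypotheses hold, in particular, if the sectional curvature is nonnegative and does not vanish identically at $p$.
\item[{\bf iv)}] If $\M$ is analytic and has nonnegative sectional curvature, then either $\M$ is isometric to $\R^n$ or $\vol B_r(p)=O(r^{n-\varepsilon})$ for some $\varepsilon>0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:sharp}
Let $n\ge2$, and let $K=1$ or $3\le K<\infty$. There is a complete analytic metric of positive sectional curvature on $\R^n$, with a pole $p$, such that $K_p=K$ and $\partial B_r(p)$ is a round sphere whose radius is asymptotic to a positive multiple of $r^\alpha$.
\end{theorem}

\begin{remark}
For these values of $K$, both exponents in {\bf ii)} are attained. By Lemma~\ref{le:K}, multiplying by a Euclidean factor does not change $K_p$. The product of the $(k+1)$-dimensional example with $\R^{n-k-1}$ therefore attains the exponent in \eqref{eq:main}, for every $k$. For $k=1$ and $K\ge3$ it also attains the exponent in {\bf iii)}.
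\end{remark}

\begin{remark}
Suppose that the pole $p$ satisfies the curvature hypotheses of {\bf ii)}, and let
\[
a=\limsup_{r\to\infty}\frac{\log\diam\partial B_r(p)}{\log r}.
\]
Then every $\vartheta\ge0$ allowed by \eqref{eq:tol} satisfies
\[
\vartheta<1-2a .
\]
In particular, there is no such $\vartheta$ if $a\ge1/2$. At the other extreme, $K_p=1$ forces spheres of bounded diameter and linear volume growth.
\end{remark}

\section{Preliminary results}\label{sec:pre}

In this section $p$ and $v$ are fixed. We write $A^{-T}$ for the inverse of the transpose of $A$.

\subsection{A matrix function joining the two halves of a geodesic}

Let $B$ solve $B''+RB=0$ with $B(0)=I$ and $B'(0)=0$. Define
\[
Q(t):=-A(t)^{-1}B(t)\quad(0<|t|<r_p),\qquad N(t):=Q(t)-Q(-t)\quad(0<t<r_p).
\]
In Euclidean space $N(t)=-2I/t$. The next two propositions are standard, and we include their short proofs.

\begin{proposition}\label{pr:Q}
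The matrix $Q(t)$ is symmetric. For $0<|s|,|t|<r_p$,
\begin{equation}\label{eq:Q}
Q'(t)=A(t)^{-1}A(t)^{-T},\qquad J(s,t)=A(t)\,[Q(t)-Q(s)]\,A(s)^T .
\end{equation}
\end{proposition}
\begin{proof}
Since $R$ is symmetric, the fundamental matrix $\left(\begin{smallmatrix}B&A\\B'&A'\end{smallmatrix}\right)$ is symplectic. Hence $AB^T=BA^T$ and $A'B^T-B'A^T=I$. The first identity says that $Q$ is symmetric. Together they give
\[
Q'=A^{-1}A'A^{-1}B-A^{-1}B'=A^{-1}(A'B^T-B'A^T)A^{-T}=A^{-1}A^{-T}.
\]
They also show that $A(t)B(s)^T-B(t)A(s)^T$ satisfies \eqref{eq:jac}. Substituting $B=-AQ$ in this expression gives the second formula.
\end{proof}

\begin{proposition}\label{pr:index}
For $0<t<r_p$ and $x\in\R^{n-1}$,
\begin{equation}\label{eq:min}
-\langle N(t)x,x\rangle=\min\{\mathcal I_t(V):\ V(0)=x,\ V(\pm t)=0\}.
\end{equation}
Consequently, the index of $\zeta_v$ on $[-t,t]$ is the number of positive eigenvalues of $N(t)$.
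\end{proposition}
\begin{proof}
Let $V_x(s)=[B(s)+A(s)Q(\pm t)]x$ for $0\le\pm s\le t$. This broken Jacobi field equals $x$ at $0$ and vanishes at $\pm t$. Integration by parts gives
\[
\mathcal I_t(V_x)=\langle V_x'(0^-)-V_x'(0^+),x\rangle=-\langle N(t)x,x\rangle .
\]
Any other competitor has the form $V_x+W$, where $W$ vanishes at $0$ and $\pm t$. Another integration by parts gives $\mathcal I_t(V_x+W)=\mathcal I_t(V_x)+\mathcal I_t(W)$. Both halves of the geodesic are minimizing, so $\mathcal I_t(W)\ge0$. This proves \eqref{eq:min}.

By \eqref{eq:min}, evaluation at $0$ maps a negative subspace of $\mathcal I_t$ injectively onto a positive subspace of $N(t)$. Conversely, $x\mapsto V_x$ maps a positive subspace of $N(t)$ injectively onto a negative subspace of $\mathcal I_t$.
\end{proof}

\subsection{Relationship between $N$ and the spreading constant}

We now assume that $K_p(\delta)\le K<\infty$. By \eqref{eq:K} and \eqref{eq:Q}, whenever $a,t>0$ and $a+t\le\delta$,
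\begin{equation}\label{eq:basic}
\left|\langle[Q(t)-Q(-a)]x,x\rangle\right|\le K(t+a)\,\|A(t)^{-T}x\|\,\|A(-a)^{-T}x\| .
\end{equation}
The two norms on the right are square roots of the derivatives, in $t$ and in $a$, of the quadratic form on the left. We use this first along the diagonal $a=t$, and then with $t$ fixed.

\begin{lemma}\label{le:growth}
For every $x\in\R^{n-1}$, both functions
\[
t\mapsto t^{-1/K}\langle N(t)x,x\rangle,\qquad t\mapsto t^{1/K}\langle N(t)x,x\rangle
\]
are nondecreasing on $(0,\delta/2]$.
\end{lemma}
\begin{proof}
By \eqref{eq:Q},
\begin{equation}\label{eq:Nprime}
\langle N'(t)x,x\rangle=\|A(t)^{-T}x\|^2+\|A(-t)^{-T}x\|^2 .
\end{equation}
Taking $a=t$ in \eqref{eq:basic} and using the inequality of the means, we get
\[
|\langle N(t)x,x\rangle|\le Kt\,\langle N'(t)x,x\rangle .
\]
This says that both functions have nonnegative derivative.
\end{proof}

\begin{lemma}\label{le:riccati}
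For $0<t\le\delta/4$ and $x\in\R^{n-1}$,
\[
\langle N(t)x,x\rangle\le4K^2t\,\|A(t)^{-T}x\|^2 .
\]
\end{lemma}
\begin{proof}
Fix $t$ and $x$, and assume that the left side is positive, since otherwise there is nothing to prove. Put $c=\|A(t)^{-T}x\|$ and
\[
\psi(a)=\langle[Q(t)-Q(-a)]x,x\rangle,\qquad t\le a\le3t .
\]
Then $\psi(t)=\langle N(t)x,x\rangle>0$ and $\psi'(a)=\|A(-a)^{-T}x\|^2$, so $\psi$ stays positive. Squaring \eqref{eq:basic} gives the Riccati inequality $\psi^2\le K^2c^2(t+a)^2\psi'$. Therefore
\[
\frac1{\psi(t)}\ge\frac1{\psi(t)}-\frac1{\psi(3t)}\ge\frac1{K^2c^2}\int_t^{3t}\frac{da}{(t+a)^2}=\frac1{4K^2c^2t}.\qedhere
\]
\end{proof}

\section{The growth estimates}\label{sec:proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
If $t\le2\tau$, then \eqref{eq:K} gives $\sigma_k(v,t)\le Kt\le2K\tau^{1-\alpha}t^\alpha$. So let $2\tau<t\le\delta/4$.

By Proposition~\ref{pr:index}, $N(\tau)$ is positive definite on a subspace $F$ of dimension $k$. Let $x\in F$ be a unit vector. The bound $\|A(s)\|\le K|s|$ implies $\|A(s)^{-T}x\|\ge1/(K|s|)$. Thus \eqref{eq:Nprime} yields
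\[
\langle N(2\tau)x,x\rangle\ge\int_\tau^{2\tau}\frac{2\,ds}{K^2s^2}=\frac1{K^2\tau}.
\]
Lemmas~\ref{le:growth} and~\ref{le:riccati} now give
\[
\frac1{K^2\tau}\left(\frac t{2\tau}\right)^{1/K}\le\langle N(t)x,x\rangle\le4K^2t\,\|A(t)^{-T}x\|^2 .
\]
This holds for all unit vectors of $F$, so it bounds the $k$ largest singular values of $A(t)^{-T}$ from below. They are the reciprocals of $\sigma_1,\dots,\sigma_k$. Hence
\[
\sigma_k(v,t)\le2K^2\sqrt{\tau t}\,(2\tau/t)^{1/(2K)}\le2\sqrt2\,K^2\tau^{1-\alpha}t^\alpha .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:pole}]
We apply Theorem~\ref{th:main} with $\delta=\infty$. Since $p$ is a pole,
\begin{equation}\label{eq:vol}
\vol B_r(p)=\int_0^r\!\int_{\|v\|=1}\sigma_1(v,t)\cdots\sigma_{n-1}(v,t)\,dv\,dt .
\end{equation}
Each factor is at most $Kt$, by \eqref{eq:K}.

{\bf i)} The set of $v$ for which $\zeta_v$ has index at least $k$ on $[-\tau,\tau]$ is open and increases with $\tau$. By compactness of the unit sphere, one value of $\tau$ serves for all $v$. We estimate the first $k$ factors in \eqref{eq:vol} by \eqref{eq:main} and the others by $Kt$.

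{\bf ii)} For $\tau>1$, let $\chi$ equal $1$ on $[-1,1]$, vanish at $\pm\tau$, and be affine on the two remaining intervals. For a constant vector $x$,
\begin{equation}\label{eq:test}
\mathcal I_\tau(\chi x)=\frac{2\|x\|^2}{\tau-1}-\int_{-\tau}^{\tau}\chi^2\langle Rx,x\rangle\,ds .
\end{equation}
Since $R(s)\ge0$ and $R(0)>0$, this form is negative definite in $x$ for large $\tau$. So {\bf i)} applies with $k=n-1$. Its proof gives $\sigma_{n-1}(v,r)=O(r^\alpha)$ uniformly in $v$. Finally, $\diam\partial B_r(p)\le\pi\max_v\sigma_{n-1}(v,r)$.

{\bf iii)} and {\bf iv)} In both cases $\Ric\ge0$. For $x\in T_p\M$, let $\mathcal R(x)$ be the Ricci endomorphism at $\exp_px$, carried to $T_p\M$ by radial parallel transport. Put
\[
h(x)=\langle\mathcal R(x)x,x\rangle,\qquad b(v)=\int_{-1}^1\Ric(\zeta_v',\zeta_v')\,ds .
\]
We claim that if $0<\beta\le1-\alpha$ and $h^{-\beta}$ is integrable on a ball $\|x\|\le\eta$, with $\eta\le1$, then
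\begin{equation}\label{eq:claim}
\vol B_r(p)=O(r^{n-\beta}).
\end{equation}

Indeed, $h(sv)=s^2\Ric(\zeta_v'(s),\zeta_v'(s))$, so $b(v)\ge\int_{\eta/2}^{\eta}h(sv)\,ds$. Jensen's inequality gives
\[
b(v)^{-\beta}\le C\int_{\eta/2}^\eta h(sv)^{-\beta}ds,
\]
with $C$ independent of $v$. Hence $b^{-\beta}$ is integrable on the unit sphere, and $b>0$ almost everywhere.

Where $b(v)>0$, set $\tau(v)=1+3(n-1)/b(v)$. The sum of \eqref{eq:test} over an orthonormal basis is then at most $\frac23b(v)-b(v)<0$. So $\zeta_v$ has positive index on $[-\tau(v),\tau(v)]$, and Theorem~\ref{th:main} gives
\[
\sigma_1(v,t)\le3K^2t\,\min\{1,(\tau(v)/t)^{1-\alpha}\}\le3K^2\,\tau(v)^\beta\,t^{1-\beta}.
\]
Since $\tau^\beta$ is integrable, \eqref{eq:claim} follows from \eqref{eq:vol}.

In case {\bf iii)}, let $\Pi$ be the orthogonal projection onto a plane contained in the range of $\mathcal R(0)$. Because $\mathcal R(x)\ge0$, there is $c>0$ such that
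\[
h(x)\ge c\|\mathcal R(x)x\|^2\ge c\|\Pi\mathcal R(x)x\|^2\qquad\text{for }\|x\|\le1 .
\]
The map $x\mapsto\Pi\mathcal R(x)x$ is a submersion to that plane near $0$. Thus $h^{-\beta}$ is integrable near $0$ for every $\beta<1$. As $K>1$, we may take $\beta=1-\alpha$. For the last sentence of {\bf iii)}, note that under nonnegative sectional curvature $\Ric$ is positive definite on any plane of positive curvature.

In case {\bf iv)}, the function $h$ is analytic. If $h\equiv0$, then $R\equiv0$ along every geodesic through $p$, and $\exp_p$ is an isometry. Otherwise, the Weierstrass preparation theorem writes $h$ near $0$, after a linear change of variables, as a unit times a monic polynomial in one variable. Then $h^{-\beta}$ is integrable near $0$ for small $\beta>0$, and \eqref{eq:claim} applies.
\end{proof}

\section{Special cases}\label{sec:special}

\subsection{Rotationally symmetric manifolds}

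Consider, in polar coordinates around the origin $p\in\R^n$, a metric
\begin{equation}\label{eq:model}
g=\phi(\varrho)^2d\varrho^2+\varrho^2g_{S^{n-1}},
\end{equation}
where $\phi$ is smooth, positive and even, with $\phi(0)=1$. The distance from $p$ is $r=\int_0^\varrho\phi$.

A unit speed geodesic $\zeta$ lies in a totally geodesic plane through the origin. Let $\omega$ be the polar angle of that plane, oriented so that the Clairaut constant $c=\varrho^2\dot\omega$ is nonnegative. Put $y=\langle\dot\zeta,\varrho\,\partial_r\rangle$. Since $\nabla(\varrho\,\partial_r)=\phi^{-1}I$, we have
\[
\varrho^2=c^2+y^2,\qquad dt=\phi\,dy .
\]
We use $y$ as the parameter and write $\phi_0=\phi(c)$.

By symmetry, $J(t_1,t_2)$ is diagonal. It has one entry $j$ for the normal direction inside the plane, and $n-2$ equal entries $j^\perp$ for the directions orthogonal to the plane. If $c=0$, then $j^\perp=j$. Subscripts $1$ and $2$ below denote values at $t_1<t_2$.

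\begin{lemma}\label{le:explicit}
We have
\begin{equation}\label{eq:j}
j=\phi_0(y_2-y_1)+y_1y_2\int_{y_1}^{y_2}\frac{\phi-\phi_0}{y^2}\,dy .
\end{equation}
If $c>0$, we also have
\begin{equation}\label{eq:jperp}
j^\perp=\frac{\varrho_1\varrho_2\sin\Theta}{c},\qquad \Theta=c\int_{y_1}^{y_2}\frac{\phi}{\varrho^2}\,dy .
\end{equation}
\end{lemma}
\begin{proof}
Up to sign, $y$ is the normal component of the Killing field $\partial_\omega$. So it solves the scalar Jacobi equation in the plane. The smooth function
\[
z=-\phi_0+y\int_0^y\frac{\phi-\phi_0}{\xi^2}\,d\xi
\]
satisfies $y\dot z-z\dot y=1$, so it is a second solution. Hence $j=y_1z_2-z_1y_2$, which is \eqref{eq:j}.

The rotations that tilt the plane give the solutions $\varrho\cos\omega$ and $\varrho\sin\omega$ of the Jacobi equation in an orthogonal direction. Their Wronskian is $c$, and $\omega_2-\omega_1=\Theta$. This gives \eqref{eq:jperp}.
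\end{proof}

\begin{lemma}\label{le:elem}
Let $1<\mu\le2$, $c\ge0$ and $\varrho=\sqrt{c^2+y^2}$. For all $y_1\le y_2$,
\[
\varrho_1\varrho_2\int_{y_1}^{y_2}\varrho^{\mu-2}dy\le\frac{\mu+1}{\mu-1}\int_{y_1}^{y_2}\varrho^{\mu}dy .
\]
\end{lemma}
\begin{proof}
By passing to the limit, it suffices to treat $c>0$. Call the left side $G(y_1,y_2)$. Suppose that $|y_1|\le y_2$ and $y_2>0$. For $|y|\le y_2$ we have $\varrho\ge|y|\varrho_2/y_2$, so
\[
\int_{y_1}^{y_2}\varrho^{\mu-2}dy\le\frac{2y_2\varrho_2^{\mu-2}}{\mu-1}.
\]
Since $\varrho_1\le\varrho_2$ and $y_2\le\varrho_2$, it follows that
\[
\frac{\partial G}{\partial y_2}=\varrho_1\varrho_2^{\mu-1}+\frac{\varrho_1y_2}{\varrho_2}\int_{y_1}^{y_2}\varrho^{\mu-2}dy\le\frac{\mu+1}{\mu-1}\,\varrho_2^\mu .
\]
By symmetry, the derivative of $a\mapsto G(-a,a)$ is twice this partial derivative. Integrating from $a=0$ proves the inequality on symmetric intervals.

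In general we may reflect so that $|y_1|\le y_2$. We then integrate the bound in the upper endpoint, starting from $|y_1|$. At that starting value the interval is either symmetric or a single point.
\end{proof}

\begin{proposition}\label{pr:family}
Let $\phi=(1+\varrho^2)^{\mu/2}$ in \eqref{eq:model}, with $1\le\mu\le2$. The metric is complete, analytic and positively curved, and $p$ is a pole. If $1<\mu\le2$, then
\[
K_p=\frac{\mu+1}{\mu-1}.
\]
If $\mu=1$, the manifold is the paraboloid $x_{n+1}=\|x\|^2/2$, and $K_p=\infty$.
\end{proposition}
\begin{proof}
In Cartesian coordinates,
\[
g=\|dx\|^2+\frac{(1+\|x\|^2)^\mu-1}{\|x\|^2}\,\langle x,dx\rangle^2 ,
\]
which is analytic and complete. The radial lines are geodesics, so $p$ is a pole. The eigenvalues of the curvature operator are $\mu(1+\varrho^2)^{-\mu-1}$ and, if $n\ge3$, $(1-\phi^{-2})/\varrho^2$. Both are positive. Moreover,
\begin{equation}\label{eq:asym}
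\varrho\sim[(\mu+1)r]^{1/(\mu+1)}\qquad\text{as }r\to\infty .
\end{equation}
If $K_p$ is finite, Theorem~\ref{th:pole}~{\bf ii)} gives $1/(\mu+1)\le(K_p-1)/(2K_p)$. This is impossible for $\mu=1$. For $\mu>1$ it says that $K_p\ge K:=(\mu+1)/(\mu-1)$.

For the reverse inequality, let $\mu>1$ and $\ell=t_2-t_1=\int_{y_1}^{y_2}\phi\,dy$. By Lemma~\ref{le:K}, it suffices to prove $|j|\le K\ell$ and $|j^\perp|\le K\ell$ on every geodesic. The function $s\mapsto s^{\mu/2}$ is increasing and subadditive, so
\[
0\le\phi-\phi_0\le|y|^\mu,\qquad \phi-1\le\varrho^\mu,\qquad |y|^\mu\le\varrho^\mu\le\phi .
\]
Also, an entry of $J(t_1,\cdot)$ that stays nonnegative on $[t_1,t_2]$ is concave there, because the curvature is positive. Its value at $t_2$ then lies in $[0,\ell]$.

If $y_1y_2\ge0$, this last observation applies to $j$, by \eqref{eq:j}. If $y_1y_2<0$, then \eqref{eq:j} gives $j\le\phi_0(y_2-y_1)\le\ell$. In that case Lemma~\ref{le:elem}, with $c=0$, also gives
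\[
-j\le|y_1y_2|\int_{y_1}^{y_2}|y|^{\mu-2}dy\le K\int_{y_1}^{y_2}|y|^\mu dy\le K\ell .
\]

It remains to bound $j^\perp$ when $c>0$. If $\Theta\le\pi$, the observation on concavity applies again. If $\Theta>\pi$, we use $c\int_\R\varrho^{-2}dy=\pi$ to get
\[
|\sin\Theta|\le\Theta-\pi\le c\int_{y_1}^{y_2}\frac{\phi-1}{\varrho^2}\,dy\le c\int_{y_1}^{y_2}\varrho^{\mu-2}dy .
\]
By \eqref{eq:jperp} and Lemma~\ref{le:elem}, $|j^\perp|\le K\int_{y_1}^{y_2}\varrho^\mu dy\le K\ell$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:sharp}]
For $K\ge3$, take $\mu=(K+1)/(K-1)\in(1,2]$ in Proposition~\ref{pr:family}. The exponent in \eqref{eq:asym} is then $\alpha$.

For $K=1$ we use Cheeger's deformation \cite{Cheeger} of $\R^n$. Give $SO(n)$ a suitably scaled bi-invariant metric. The quotient of $SO(n)\times\R^n$ by the diagonal action of $SO(n)$ is then $\R^n$ with the metric
\[
dr^2+\frac{r^2}{1+r^2}\,g_{S^{n-1}} .
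\]
This metric is complete, analytic and positively curved. The origin is a pole, and the radii of the spheres tend to $1$.

Along a geodesic of $SO(n)\times\R^n$ the matrix $R$ is constant and nonnegative, so $\|J(s,t)\|\le|t-s|$. Thus all exponential maps of the product are $1$-Lipschitz. The quotient map is a Riemannian submersion. Each exponential map of the quotient is therefore the composition of a horizontal lift, an exponential map of the product, and the projection. All three are $1$-Lipschitz, so $K_p=1$.
\end{proof}

Compactness does not rescue the identity $K_p=1$.

\begin{proposition}\label{pr:ellipsoid}
Let $\lambda\ge2$, and let $p=(0,\lambda)$ be a tip of the ellipsoid $\|x\|^2+x_{n+1}^2/\lambda^2=1$ in $\R^{n+1}$. Then
\[
K_p\ge\tfrac12\left[\log(\lambda/2)-1\right].
\]
\end{proposition}
\begin{proof}
Here $r_p$ is the distance between the two tips, so $r_p\ge2\lambda$. On the half containing $p$, the metric is \eqref{eq:model} with $\phi^2=1+\lambda^2\varrho^2/(1-\varrho^2)$. Hence
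\[
\lambda\varrho\le\phi\le1+\frac{\lambda\varrho}{\sqrt{1-\varrho^2}} .
\]
Take the arc $-1/2\le y\le1/2$ of a meridian through $p$. Its length is at most $1+(2-\sqrt3)\lambda\le\lambda$. By \eqref{eq:j},
\[
-j\ge\frac12\int_{1/\lambda}^{1/2}\frac{\lambda y-1}{y^2}\,dy-1=\frac\lambda2\left[\log(\lambda/2)-1\right].
\]
The result follows from \eqref{eq:K}.
\end{proof}

\subsection{Manifolds without conjugate points}

Theorem~\ref{th:main} says nothing about geodesics of index zero, but Lemma~\ref{le:growth} still does. Let $p$ be a pole with $K_p\le K<\infty$, and let $\zeta_v$ have index zero. Proposition~\ref{pr:index} and Lemma~\ref{le:growth} give
\begin{equation}\label{eq:green}
t^{-1/K}N(1)\le N(t)\le0\qquad\text{for }t\ge1 .
\end{equation}
Hence $N(t)\to0$. In classical terms, the stable and unstable Jacobi fields along $\zeta_v$ coincide.

\begin{theorem}\label{th:flat}
Let $p$ be a pole of $\M$ with $K_p<\infty$. Then $\M$ is isometric to $\R^n$ in each of the following cases:
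\begin{itemize}
\item[{\bf a)}] $R(t)\le0$ along every geodesic through $p$, as on a Hadamard manifold;
\item[{\bf b)}] $n=2$ and $\M$ has no conjugate points.
\end{itemize}
\end{theorem}
\begin{proof}
Put $K=K_p$.

{\bf a)} Every $\zeta_v$ has index zero. Let $V_t$ be the minimizer in \eqref{eq:min}. By \eqref{eq:green}, $\mathcal I_t(V_t)\to0$. Both terms in the index form are nonnegative, so both tend to zero. The first shows that $V_t\to x$ locally uniformly. The second then shows that $\langle R(s)x,x\rangle=0$ for all $s$. Thus $A(t)=tI$ along every $\zeta_v$, and $\exp_p$ is an isometry.

{\bf b)} Since $\M$ is simply connected, every point is a pole. By Lemma~\ref{le:K}, the constant $K$ is the same at all points. Let $\kappa$ be the Gauss curvature, and let $S\M$ be the unit tangent bundle with its Liouville measure. For $v\in S\M$, denote by $Q_v$ the scalar function $Q$ of the geodesic $\zeta_v$.

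As $t\to\infty$, $Q_v(t)$ increases and $Q_v(-t)$ decreases. By \eqref{eq:green} they have a common limit $u(v)$. So $u$ is continuous, and the convergence is locally uniform by Dini's theorem. The function $s\mapsto Q_{\zeta_v'(s)}(t-s)$ is the logarithmic derivative of a Jacobi field vanishing at $t$, so it solves the Riccati equation. Letting $t\to\infty$, we get $\dot u+u^2+\kappa=0$ along the geodesic flow.

Let $\chi$ be a smooth function with compact support in $B_{r_0}(p)$. Following Hopf \cite{Hopf}, we multiply the Riccati equation by $\chi^2$ and use the invariance of the Liouville measure. This gives
\begin{equation}\label{eq:hopf}
\int_{S\M}\chi^2u^2\le-2\pi\int_\M\chi^2\kappa+2Z,\qquad Z:=\int_{S\M}|\chi|\,\|\nabla\chi\|\,|u| .
\end{equation}

We next bound the curvature term by $Z$. For $x\ne q$, let $e_q(x)$ be the unit vector at $x$ that points to $q$, and let
\[
w_q(x):=\dv e_q(x)=Q_{e_q(x)}(d(x,q)).
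\]
The Riccati equation for $w_q$ reads $\dv(w_qe_q)=-\kappa$. Hence, for $q\in E_r:=B_r(p)\setminus B_{r_0+1}(p)$,
\[
\int_\M\chi^2\kappa=2\int_\M\chi\,w_q\,\langle\nabla\chi,e_q\rangle .
\]
We integrate over $q\in E_r$, using polar coordinates centered at $x$. In these coordinates the area element is at most $Kt\,dt\,dv$. Thus
\[
\vol(E_r)\left|\int_\M\chi^2\kappa\right|\le2K\int_1^{r+r_0}t\left(\int_{S\M}|\chi|\,\|\nabla\chi\|\,|Q_v(t)|\right)dt .
\]
The circle $\partial B_t(p)$ contains two points at distance $2t$, so its length is at least $4t$. Hence $\vol B_r(p)\ge2r^2$. Dividing by $r^2$ and letting $r\to\infty$, we obtain $2\left|\int_\M\chi^2\kappa\right|\le KZ$.

Now \eqref{eq:hopf} and the Cauchy--Schwarz inequality give
\[
\int_{S\M}\chi^2u^2\le2\pi(\pi K+2)^2\int_\M\|\nabla\chi\|^2 .
\]
By approximation, this extends to compactly supported Lipschitz functions. For $s>1$, take $\chi=1$ on $B_s(p)$, $\chi=2-\log d(p,\cdot)/\log s$ on $B_{s^2}(p)\setminus B_s(p)$, and $\chi=0$ elsewhere. Since $\partial B_t(p)$ has length at most $2\pi Kt$, we have $\int_\M\|\nabla\chi\|^2\le2\pi K/\log s$. Letting $s\to\infty$ gives $u\equiv0$, and hence $\kappa\equiv0$.
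\end{proof}

\section{Final remarks}\label{sec:final}

With $K_p$ as defined, condition \eqref{eq:tol} cannot be met at the vertex of a paraboloid, nor at any point of a nonflat Hadamard manifold. This is a defect of the constant and not of the method. The local convergence proofs in \cite{BF,DPM} use $K_p$ only through the inequality
\[
d(p,\exp_qu)\le K_p\|u-v\|,
\]
where $t\mapsto\exp_q(tv)$, $0\le t\le1$, is a \emph{minimizing} geodesic from $q$ to $p$. Under nonnegative sectional curvature, Toponogov's hinge theorem \cite[Theorem~2.2]{CE} gives this inequality with constant $1$ for every $u$. So those convergence results hold in nonnegative curvature with $1$ in place of $K_p$. On Hadamard manifolds one can use a truncated constant $K_p(\delta)$, as suggested in \cite[Remark~1]{BF}.

Three questions remain open. We do not know the optimal exponent in Theorem~\ref{th:pole} for $1<K<3$. We do not know whether the bound in {\bf iii)} holds for every nonflat manifold of nonnegative sectional curvature, including those whose curvature vanishes at the pole. Finally, we do not know whether Theorem~\ref{th:flat}~{\bf b)} extends to dimensions $n\ge3$.

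\end{document}
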